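# Minimax-Optimal Hybrid Reinforcement Learning in Tabular MDPs with Shifted Transition Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent plays $K$ episodes in a time-homogeneous tabular MDP with $S$ states, $A$ actions, horizon $H$ and rewards in $[0,1]$. At each pair $(s,a)$ it also holds $N_{s,a}$ offline transitions from a source MDP, whose law is within a known $\ell_1$ distance $\nu_{s,a}$ of the target. We determine the minimax regret, up to logarithmic factors, for every $K$ and every choice of counts and bias bounds. If $\epsilon_{(1)}\ge\epsilon_{(2)}\ge\cdots$ are the sorted numbers $\min\{1,H\nu_{s,a}+\sqrt{H/N_{s,a}}\}$, the minimax regret is of order
$$H\max_{j}\min\big\{K\epsilon_{(j)},\sqrt{jK}\big\}.$$
Compared with the bound of Wu et al. (2026), this saves a factor $H$ in the bias term, replaces the largest bias by the whole bias profile, and has no additive burn-in term. Without offline data it gives regret $\tilde O(H\sqrt{SAK})$ for all $K$, a rate that earlier bounds reach only when $K\gtrsim S^3A$. The algorithm estimates dyadic increments of the value function from disjoint samples and certifies optimism with a holdout test.

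## 1 Introduction

Interaction is usually the expensive part of reinforcement learning (RL), while logs from a simulator or an older version of the system are often cheap. Hybrid RL uses both. Much of its theory assumes that the logs come from the environment in which the agent acts (Xie et al., 2021; Song et al., 2023; Wagenmaker and Pacchiano, 2023). When the dynamics have shifted, the logs reduce variance but introduce bias.

Wu et al. (2026) study this trade-off in tabular MDPs with a known bound $\nu_{s,a}$ on the shift at each pair. Their main theorem bounds the regret of the algorithm MIN-UCB-VI by
$$\tilde O\Big(H\min\Big\{\sqrt{SAK},\;K\max\{H^2\nu_{\max},H^3\nu_{\max}^2\}+K\sqrt{H/\tau_*}\Big\}\Big).\tag{1}$$
Here $\nu_{\max}=\max_{s,a}\nu_{s,a}$, and $\tau_*$, the value of their linear program, solves $\sum_{s,a}(\tau_*-N_{s,a})_+=KH$.

Three gaps remain. First, the bias term $KH^3\nu_{\max}$ exceeds their lower bound by a factor $H$. Second, one badly shifted pair makes $\nu_{\max}$ large and cancels the benefit of all the other data. Third, the proof of (1) carries an additive term of order $S^2AH^3$, which is treated as lower order. Such a term dominates when $K$ is small, which is when offline data matter most. It is also hard to remove: even for purely online learning, the best bound we know with the optimal leading term is $\tilde O(H\sqrt{SAK}+HS^2A)$ (Zhang et al., 2021). This leads to the following question.

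> *What is the minimax regret of hybrid RL for arbitrary offline counts, arbitrary bias bounds and an arbitrary number of episodes?*

We answer it up to logarithmic factors. Our contributions are as follows.

- We identify a single number $\epsilon_*$, defined in (3), that measures the worth of the offline data. We give a polynomial-time algorithm with regret $\tilde O(HK\epsilon_*)$ and no additive term (Theorem 1).
- We prove a lower bound $\Omega(HK\epsilon_*)$ for every profile of counts and biases, whenever $S\ge3$, $A\ge2$ and $H\ge2$ (Theorem 2). The minimax error of best policy identification is likewise $\tilde\Theta(H\epsilon_*)$.
- As special cases, we remove the burn-in for time-homogeneous MDPs with rewards in $[0,1]$, both in online learning and with a generative model.

| Source | Offline data | Regret, omitting logarithms |
|---|---|---|
| Zhang et al. (2021) | none | $H\sqrt{SAK}+HS^2A$ |
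| Zhang et al. (2024) | none | $H^{3/2}\sqrt{SAK}$ |
| **This paper** | none | $H\sqrt{SAK}$ |
| Wu et al. (2026), upper bound | arbitrary | expression (1) $+\,S^2AH^3$ |
| Wu et al. (2026), lower bound | constant $\nu$ | $H\min\{K,\sqrt{SAK},KH\nu+K\sqrt{H/\tau_*}\}$ |
| **This paper, upper and lower bound** | arbitrary | $H\max_j\min\{K\epsilon_{(j)},\sqrt{jK}\}$ |

*Table 1: Regret bounds for time-homogeneous MDPs with rewards in $[0,1]$.*

## 2 Related Work

### 2.1 Online and Offline RL

Azar et al. (2017) obtain the optimal leading term for episodic tabular MDPs. The MVP algorithm of Zhang et al. (2021) reduces the additive term to $HS^2A$ through a Bellman update that is monotone in the value function. Zhang et al. (2024) eliminate the additive term for time-*inhomogeneous* MDPs, using doubling batches and a union bound over count "profiles". We use both ideas. Their argument needs independent data at different steps, and applying it to a homogeneous MDP costs a factor $\sqrt H$. They list the full-range sample complexity of the homogeneous case as open, even with a simulator.

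More recently, Zhou et al. (2026) prove a horizon-free bound $\tilde O(\sqrt{SAK}+S^8A^3)$ when the total reward is at most one. Zamir et al. (2026) meet an additive $S^2A$ term in infinite-horizon MDPs. Both papers ask whether these terms can be reduced. We do not settle the question in those two models.

### 2.2 Hybrid RL

The closest work is Wu et al. (2026), whose setting we adopt. They also give gap-dependent and concentrability-based bounds, which we do not revisit. Qu et al. (2025) treat shifted dynamics under separability and reachability conditions. Zhang and Sinclair (2026) study linear mixture MDPs with one global bound on the shift.

### 2.3 Hybrid Bandits

Cheung and Lyu (2024) study bandits with a valid bias bound and show that some such knowledge is needed to improve on online learning. The quantity $\tau_*$ comes from their instance-independent bound, which depends on the largest bias. Sentenac et al. (2025) study the minimax regret of bandits with unbiased offline data and uneven counts.

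## 3 Preliminaries

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$ and $x=(s,a)$. For a distribution $p$ and a function $f$ on the states, $pf$ is the mean and $\mathbb V_p(f)$ is the variance. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithms of $S,A,H,K,1/\delta$ and the offline sample size.

### 3.2 Episodic Tabular Markov Decision Processes

The target MDP has state space $\mathcal S$, action space $\mathcal A$, horizon $H\ge2$, initial distribution $\rho$, a known reward $r:\mathcal S\times\mathcal A\to[0,1]$ and an unknown kernel $P=(P_x)_x$.

We index value functions by the number of *remaining* steps. Thus $V_0^*=0$ and $V_{t+1}^*(s)=\max_a\{r(s,a)+P_{s,a}V_t^*\}$. Induction on $t$ gives
$$0\le V_{t+1}^*-V_t^*\le1.\tag{2}$$

A policy may use the history of the current episode. Its expected return is $V^\pi$, and $V^*=\rho V_H^*=\max_\pi V^\pi$. The algorithm of Wu et al. plays Markov policies, whereas ours keeps one integer counter during an episode. The benchmark $V^*$ is the same for both classes, and our lower bound covers all policies.

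### 3.3 Hybrid RL in Tabular MDPs

The offline data are finitely many transitions from a source kernel $P^{\rm src}$. The pair sampled next may depend arbitrarily on the earlier samples. This covers trajectories of a behavior policy as well as fixed designs. We write $N_x$ for the number of offline transitions from $x$.

### 3.4 Regret Minimization and Best Policy Identification

In episode $k$ the agent plays a policy $\pi^k$, and $\mathrm{Regret}(K)=\sum_{k=1}^K(V^*-V^{\pi^k})$. In best policy identification the agent outputs $\hat\pi$ after $K$ episodes and is charged $V^*-V^{\hat\pi}$.

### 3.5 Auxiliary Input: Valid Bias Bound

The agent knows numbers $\nu_x$ with $\|P_x-P_x^{\rm src}\|_1\le\nu_x$. Define the *offline resolution* of a pair by
$$\epsilon_x=\min\big\{1,\;H\nu_x+\sqrt{H/N_x}\big\},$$
with $\epsilon_x=1$ if $N_x=0$. Sort these numbers as $\epsilon_{(1)}\ge\dots\ge\epsilon_{(SA)}$. The *critical resolution* is
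$$\epsilon_*=\max_{j\in[SA]}\min\big\{\epsilon_{(j)},\sqrt{j/K}\big\}\in(0,1].\tag{3}$$

**Lemma 1.** *Let $M(\eta)=|\{x:\epsilon_x>\eta\}|$.*

*(a) $M(\epsilon_*)\le K\epsilon_*^2\le|\{x:\epsilon_x\ge\epsilon_*\}|$.*

*(b) For every $\eta\ge0$, $\epsilon_*\le\max\{\eta,\sqrt{M(\eta)/K}\}$.*

*Proof.* If $j=M(\epsilon_*)\ge1$, then $\epsilon_{(j)}>\epsilon_*$, so (3) forces $\sqrt{j/K}\le\epsilon_*$. A maximizer $j$ in (3) has $\epsilon_{(j)}\ge\epsilon_*$ and $j\ge K\epsilon_*^2$. This proves (a). For (b), each $j$ satisfies $j\le M(\eta)$ or $\epsilon_{(j)}\le\eta$. ∎

## 4 Algorithm and Theoretical Results

We first describe how the data are managed, then the planning routine, and then the guarantees.

### 4.1 A Batched Hybrid Framework

Let $\epsilon$ be the smallest number in $\{1,\frac12,\frac14,\dots\}$ that is at least $\epsilon_*$. Set
$$D=\lceil\log_2H\rceil,\quad L=\log\frac{40SAHK}{\delta\epsilon},\quad\lambda=\epsilon L\sqrt D,\quad\kappa=\frac{10HD^2}{\lambda},\quad n_0=\frac H{4\epsilon^2}.$$
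If $\lambda>1/(36D)$, Theorem 1 follows from $\mathrm{Regret}(K)\le HK$, and the agent may act arbitrarily. So assume $\lambda\le1/(36D)$. Then $\epsilon\le\frac12$ and $n_0$ is an integer.

Each pair $x$ holds one *batch* of *size* $n_x$, consisting of $4n_x$ sampled next states. It also holds a bonus multiplier $q_x$ and a buffer of new transitions.

**Algorithm 1: Batched hybrid framework.** *Input:* offline data, $\nu$, $K$, $\delta$.

1. Give every $x$ an empty buffer and set $q_x=1$. If $\epsilon_x\le\epsilon$, set $n_x=n_0$ and take the first $4n_0$ offline transitions from $x$ as its batch. Otherwise set $n_x=0$ (**drop**).
2. For $k=1,\dots,K$:
   - (a) Call Algorithm 2. While some pair fails the audit, add one to $q_x$ for one such pair (**raise**) and call Algorithm 2 again.
   - (b) Play the policy of the last call, and append each transition to the buffer of its pair.
   - (c) For each $x$, let $n'=\max\{1,2n_x\}$. If the buffer of $x$ has at least $4n'$ entries, make the first $4n'$ the new batch, set $n_x=n'$ and $q_x=1$, and empty the buffer (**refresh**).

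A pair with $\epsilon_x\le\epsilon$ has $N_x\ge H/\epsilon^2=4n_0$ and $H\nu_x\le\epsilon$, so step 1 is well defined.

### 4.2 TREE-UCB-VI for Regret Minimization

**Dyadic blocks.** For $u\ge1$, let $B_u$ be the largest power of two dividing $u$, and let $u^-=u-B_u$. Let $\mathcal U(t)$ be the set of nonzero terms of $t,t^-,(t^-)^-,\dots$, with $\mathcal U(0)=\emptyset$. For $t<H$ this set has at most $D$ elements, and $\sum_{u\in\mathcal U(t)}B_u=t$. Any sequence with $V_0=0$ satisfies
$$V_t=\sum_{u\in\mathcal U(t)}\Delta_u,\qquad\Delta_u:=V_u-V_{u^-}.$$

**Cells.** Group a batch of size $n\ge1$ into $2n$ consecutive couples $(y,y')$. By position, assign $\lfloor nB_u/(HD)\rfloor$ couples to *cell* $u$ for each $u\in[H-1]$, and $n$ couples to cell $H$, the *audit cell*. The cells can be taken disjoint because $\sum_{u<H}B_u\le HD$.

For $f:\mathcal S\to[0,B]$, let $\Phi_{x,u}(f;B)$ be the average of
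$$\frac{f(y)+f(y')}2+\frac\lambda{2B}\big(f(y)-f(y')\big)^2\tag{4}$$
over cell $u$ of the batch of $x$. It is $0$ if the cell is empty. This statistic is a sample mean plus a variance bonus.

**Algorithm 2: TREE-UCB-VI.**

1. Set $V_0=0$. For pairs with $n_x\ge1$, set $\beta_x=3q_x\kappa L/n_x$.
2. For $t=0,\dots,H-1$:
   - (a) If $n_x=0$, set $Q_{t+1}(x)=H$. Otherwise set
   $$F_t(x)=\sum_{u\in\mathcal U(t)}\Phi_{x,u}(\Delta_u;B_u),\qquad Q_{t+1}(x)=r(x)+F_t(x)+2\beta_x+\epsilon.$$
   - (b) For a virtual *wait* action $\perp$, set $Q_{t+1}(s,\perp)=V_t(s)$.
   - (c) Let $\pi_{t+1}(s)$ maximize $Q_{t+1}(s,\cdot)$ over $\mathcal A\cup\{\perp\}$, and set
   $$V_{t+1}(s)=\min\{V_t(s)+1,\;Q_{t+1}(s,\pi_{t+1}(s))\}.$$
3. *Audit.* Write $T_x(f)=\Phi_{x,H}(f;3H)$. A pair with $n_x\ge1$ fails if $T_x(V_t)>F_t(x)+\beta_x$ for some $t<H$.
4. *Policy.* Start a counter at $t=H$. In state $s$, if $\pi_t(s)=\perp$, decrease $t$ by one without acting. Otherwise play $\pi_t(s)$ and decrease $t$ by one. Once $t=0$, play a fixed action until the episode ends.

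Waiting is internal to the agent and uses no step of the environment. Steps 2(b) and 2(c) ensure that, for any data,
$$0\le V_{t+1}-V_t\le1,\qquad\text{and hence}\qquad0\le\Delta_u\le B_u.\tag{5}$$
A pair passes the audit once $\beta_x\ge H$, so the loop in Algorithm 1 terminates. The running time is polynomial in $S,A,H,K$ and the offline sample size.

The design addresses two difficulties.

*Dependence.* If the same samples estimate $P_xV_t$ for every $t$, then $V_t$ depends on those samples. This is the origin of the $S^2A$ term. In Algorithm 2, $\Delta_u$ depends only on cells of index below $u$, once the batch sizes and multipliers are fixed. Cell $u$ receives only about a $B_u/H$ fraction of the data. Lemma 7 shows that $\Delta_u$ has correspondingly small variance along a trajectory.

*Optimism.* The estimate $F_t$ is not monotone in the value functions, so the optimism argument of MVP does not apply to it. The statistic $T_x$ is monotone, and a passed audit transfers optimism from $T_x$ to $F_t$. A failed audit exhibits a rare event in the data. Lemma 5 shows that there are no more such events than drops and refreshes.

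Several ingredients have precedents. Estimating differences of value functions is the variance reduction of Sidford et al. (2018), and Jin et al. (2024) truncate these differences. The dyadic layout is that of the binary counting mechanism (Dwork et al., 2010; Chan et al., 2011). The audit resembles the reusable holdout (Dwork et al., 2015), and our count of failed audits is in the spirit of Moser and Tardos (2010).

#### 4.2.1 Instance-independent Regret Upper Bounds

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for all $S,A,K\ge1$, $H\ge2$ and $\delta\in(0,1)$, and every valid bias bound. With probability at least $1-\delta$ over the offline and online data, Algorithm 1 satisfies*
$$\mathrm{Regret}(K)\le C\,HK\epsilon_*\,\lceil\log_2H\rceil^{3/2}\log\frac{40SAHK}{\delta\epsilon_*}.$$

**Remark 1.** Appendix B proves this with $C=6\cdot10^4$, which we have not optimized. Taking $j=1$ in (3) gives $1/\epsilon_*^2\le\max\{K,\min_xN_x\}$, so the bound is $\tilde O(HK\epsilon_*)$.

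**Corollary 1.** *With probability at least $1-\delta$,*
$$\mathrm{Regret}(K)\le\tilde O\Big(H\min\Big\{K,\;\sqrt{SAK},\;KH\nu_{\max}+K\sqrt{H/\tau_*}\Big\}\Big).$$

*Proof.* By (3), $\epsilon_*\le\min\{1,\sqrt{SA/K}\}$. Let $\eta=H\nu_{\max}+\sqrt{2H/\tau_*}$. A pair with $\epsilon_x>\eta$ has $N_x<\tau_*/2$, so it contributes more than $\tau_*/2$ to $\sum_x(\tau_*-N_x)_+=KH$. Hence $M(\eta)\le2KH/\tau_*\le K\eta^2$, and Lemma 1(b) gives $\epsilon_*\le\eta$. ∎

**Remark 2.** Corollary 1 closes the factor-$H$ gap in (1) and has no additive term. With no offline data it reads $\tilde O(\min\{HK,H\sqrt{SAK}\})$ for every $K\ge1$.

Theorem 1 can be much stronger than the corollary. Suppose $d\ge1$ pairs are arbitrarily shifted or missing from the data, while all others have $\nu_x=0$ and $N_x\ge KH/d$. Lemma 1(b) with $\eta=\sqrt{d/K}$ gives regret $\tilde O(H\sqrt{dK})$, with no polynomial dependence on $S$ or $A$. If one shift is of constant size and $K\ge SA$, then (1) gives only $H\sqrt{SAK}$.

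### 4.3 Best Policy Identification

**Corollary 2.** *Let $\hat\pi$ draw $k$ uniformly from $[K]$ and follow $\pi^k$. With probability at least $1-\delta$, $V^*-V^{\hat\pi}=\mathrm{Regret}(K)/K\le\tilde O(H\epsilon_*)$.*

**Remark 3.** Take $K=1$, $\nu\equiv0$ and $N_x\equiv N$. The policy $\pi^1$ uses only offline data and is $\tilde O(\sqrt{H^3/N})$-optimal. So $\tilde O(SAH^3/\xi^2)$ calls to a generative model give a $\xi$-optimal policy, with a counter, for every $\xi\in(0,H]$.

## 5 Lower Bound

One construction handles both objectives. In this section the counts are fixed, and the offline data consist of $N_x$ independent draws from $P_x^{\rm src}$ for each $x$.

**Theorem 2.** *Let $S\ge3$, $A\ge2$, $H\ge2$ and $K\ge1$. Fix any integers $N_x\ge0$ and any numbers $\nu_x\ge0$. For every identification algorithm there is a source–target pair, with valid bias bound $\nu$, on which*
$$\mathbb E[V^*-V^{\hat\pi}]\ge H\epsilon_*/700.$$
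*For every online algorithm there is such a pair on which $\mathbb E[\mathrm{Regret}(K)]\ge HK\epsilon_*/700$.*

**Remark 4.** The proof is in Appendix C. Together with Theorem 1 at $\delta=\epsilon_*/2$, it shows that the minimax expected regret is $\tilde\Theta(HK\epsilon_*)$ and the minimax identification error is $\tilde\Theta(H\epsilon_*)$, for each profile separately. The instance-independent regret lower bound of Wu et al. assumes constant $\nu$, and its proof takes equal counts at all informative pairs.

## 6 Conclusion

The critical resolution $\epsilon_*$ determines the minimax value of shifted offline data for every profile and every number of episodes, up to logarithmic factors. The upper bound assumes that $K$ and $\nu$ are known, uses per-step bounded rewards through (2), and plays policies with a counter. We leave open whether Markov policies achieve the same bound, and whether it extends to MDPs in which only the total reward is bounded.

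## Appendix A. Notations

| Symbol | Meaning |
|---|---|
| call | one execution of Algorithm 2 |
| $p_x$ | law of the samples in the current batch of $x$, either $P_x^{\rm src}$ or $P_x$ |
| $\mathcal E_t(p)$ | $\sum_{u\in\mathcal U(t)}\mathbb V_p(\Delta_u)/B_u$, for the values computed in a call |
| $M,\ J,\ R$ | total numbers of drops, refreshes and raises |
| $\Lambda$ | $K\epsilon^2$ |
| $\Gamma$ | $\lambda DHK=HK\epsilon LD^{3/2}$ |

We use $L\ge4$ and $\kappa L^2\Lambda=10\Gamma$. If $\lambda>1/(36D)$, then $\mathrm{Regret}(K)\le HK<36\Gamma$. Appendix B therefore considers only values of $\epsilon$ with $\lambda\le1/(36D)$.

## Appendix B. Proof for the Regret Upper Bound

### B.1 Scores

Consider a cell of $m\ge1$ couples of independent draws from $p$, and a function $f:\mathcal S\to[0,B]$. Let $\Phi$ be the average of (4) over the cell. The *score* of the cell at $f$ is
$$Z=\frac{\lambda m}{2B}\Big(\Big|\Phi-pf-\frac\lambda B\mathbb V_p(f)\Big|-\frac\lambda{2B}\mathbb V_p(f)\Big).$$
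By definition, for every $z\ge Z$,
$$pf+\frac\lambda{2B}\mathbb V_p(f)-\frac{2Bz}{\lambda m}\le\Phi\le pf+\frac{3\lambda}{2B}\mathbb V_p(f)+\frac{2Bz}{\lambda m}.\tag{6}$$

**Lemma 2.** *The statistic $\Phi$ is nondecreasing in $f\in[0,B]^{\mathcal S}$. For fixed $f$, $\mathbb Ee^Z\le2$.*

*Proof.* Let $\phi$ denote (4). Its partial derivatives in $f(y)$ and $f(y')$ lie in $[\frac12-\lambda,\frac12+\lambda]$. This gives monotonicity, and hence $0\le\phi\le B$.

We have $\mathbb E\phi=pf+\frac\lambda B\mathbb V_p(f)$. The Efron–Stein inequality gives $\mathrm{Var}(\phi)\le2(\frac12+\lambda)^2\mathbb V_p(f)\le\mathbb V_p(f)$. Put $\theta=\lambda/(2B)$. Since $e^w\le1+w+w^2$ for $|w|\le1$,
$$\mathbb Ee^{\pm\theta(\phi-\mathbb E\phi)}\le e^{\theta^2\mathbb V_p(f)}.$$
Finally, $Z$ is the larger of the two quantities $\pm\theta\sum_{i\le m}(\phi_i-\mathbb E\phi)-m\theta^2\mathbb V_p(f)$. The exponential of each has mean at most one. ∎

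In a call, a pair with $n_x\ge1$ has at most $2H$ scores:

- for each nonempty cell $u<H$, its score at $\Delta_u$, with $B=B_u$;
- for each $0\le t<H$, the score of the audit cell at $V_t$, with $B=3H$.

Let $Z_x$ be the maximum of these scores and $L$. Define the *cost* of $x$ in the call by
$$c(x)=\frac{\kappa Z_x}{n_x}+2\beta_x+2\epsilon\quad\text{if }n_x\ge1,\qquad c(x)=H\quad\text{if }n_x=0.$$

**Lemma 3.** *In every call, for all $x$ and $0\le t<H$,*
$$-c(x)\le Q_{t+1}(x)-r(x)-P_xV_t\le\tfrac{3\lambda}2\mathcal E_t(P_x)+c(x).\tag{7}$$
*If $x$ fails the audit, then $Z_x>3q_xL$.*

*Proof.* If $n_x=0$, then (7) follows from $0\le r(x)+P_xV_t\le H$. Otherwise write $n=n_x$ and $p=p_x$.

A nonempty cell $u<H$ has at least $nB_u/(2HD)$ couples. So (6) holds for $\Delta_u$ with the last term on each side replaced by $4HDZ_x/(\lambda n)$. The same is true for an empty cell, because then $\Phi=0$ and
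$$p\Delta_u+\tfrac\lambda{2B_u}\mathbb V_p(\Delta_u)\le2B_u<2HD/n.$$
Summing over the at most $D$ elements of $\mathcal U(t)$ gives
$$pV_t+\frac\lambda2\mathcal E_t(p)-\frac{4HD^2Z_x}{\lambda n}\le F_t(x)\le pV_t+\frac{3\lambda}2\mathcal E_t(p)+\frac{4HD^2Z_x}{\lambda n}.\tag{8}$$

Every batch in use has $\|p-P_x\|_1\le\epsilon/H$. Hence
$$|pf-P_xf|\le\epsilon/2\quad\text{for all }f:\mathcal S\to[0,H].\tag{9}$$
Also $\mathbb V_p(\Delta_u)\le p(\Delta_u-P_x\Delta_u)^2\le\mathbb V_{P_x}(\Delta_u)+B_u^2\epsilon/(2H)$. Therefore $\mathcal E_t(p)\le\mathcal E_t(P_x)+\epsilon/2$. Substituting these bounds into (8) proves (7).

By Cauchy–Schwarz,
$$\mathbb V_p(V_t)\le\Big(\sum_{u\in\mathcal U(t)}\sqrt{\mathbb V_p(\Delta_u)}\Big)^2\le H\mathcal E_t(p).$$
So (6) for the audit cell gives $T_x(V_t)\le pV_t+\frac\lambda2\mathcal E_t(p)+6HZ_x/(\lambda n)$. Subtracting the lower bound in (8) yields $T_x(V_t)-F_t(x)\le\kappa Z_x/n$. A failed audit thus forces $\kappa Z_x/n>\beta_x=3q_x\kappa L/n$. ∎

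### B.2 Good events

We realize all transitions from independent infinite *tapes*. Tape $(x,0)$ is i.i.d. from $P_x^{\rm src}$ and supplies the offline transitions from $x$ in order. For $j\ge1$, tape $(x,j)$ is i.i.d. from $P_x$ and supplies the online transitions from $x$ made after exactly $j-1$ refreshes of $x$. Each transition reads a new entry, so the process has the correct law. The batch of $x$ after $j$ refreshes is an initial segment of tape $(x,j)$.

Fix a value of $\epsilon$. A *configuration* assigns a triple $(j_x,n_x,q_x)$ to each pair. Together with the tapes, it determines the functions $V_t$ and all scores of a call. Start from the triple $(0,n_0,1)$ at every pair, and consider words in the following letters.

- $\mathrm{drop}(x)$ sets $n_x=0$.
- $\mathrm{refresh}(x)$ replaces the triple by $(j_x+1,\max\{1,2n_x\},1)$.
- $\mathrm{raise}(x)$ adds one to $q_x$.
- $\mathrm{test}(x,i)$, for $i\in[2H]$, changes nothing and names the $i$-th score of $x$ in the current configuration.

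A word is *admissible* if its drops come before all other letters, each test names an existing score, and different tests concern different tapes. Let $Z(w)$ be the sum of the scores named in $w$. It is a function of the tapes, whether or not the algorithm follows $w$.

**Lemma 4 (Good events).** *With probability at least $1-\delta/2$, the following hold for every value of $\epsilon$.*

*(a) Every admissible word $w$ has $Z(w)\le|w|L$, where $|w|$ is its length.*

*(b) In every call, the audit cell of each nonempty batch has score at most $L$ at $V_t^*$, for all $t<H$.*

*Proof.* Fix $\epsilon$ and an admissible word $w$. The word fixes the size of each batch, and hence the positions of its cells. Let $\mathcal H_u$ be generated by the cells of index at most $u$ in all these batches, with $\mathcal H_0$ trivial.

In each configuration of $w$, the function $V_t$ is $\mathcal H_{t-1}$-measurable for $t\ge1$. This follows by induction, because $V_{t+1}$ is computed from $V_0,\dots,V_t$ and cells of index at most $t$. So a test on a cell of index $u\le H$ evaluates an $\mathcal H_{u-1}$-measurable function. That function has the required range by (5), and the resulting score is $\mathcal H_u$-measurable.

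Given $\mathcal H_{u-1}$, the tested cells of index $u$ are independent and keep their original laws, since they lie on different tapes. Applying Lemma 2 conditionally for $u=H,H-1,\dots,1$ gives $\mathbb Ee^{Z(w)}\le2^{|w|}$. Hence
$$\mathbb P\big(Z(w)>|w|L\big)\le(2e^{-L})^{|w|}.$$
There are at most $4SAH$ letters, and the empty word satisfies (a) trivially. So (a) fails with probability at most
$$\sum_{l\ge1}(8SAHe^{-L})^l\le\sum_{l\ge1}(\delta\epsilon/5)^l\le\delta\epsilon/4.$$

For (b), a batch used in a call lies on a tape $(x,j)$ with $j<K$, and has size $2^jn_0$ or $2^{j-1}$. The functions $V_t^*$ are deterministic. By Lemma 2 and a union bound, (b) fails with probability at most $4SAHKe^{-L}=\delta\epsilon/10$.

Summing over $\epsilon\in\{\frac12,\frac14,\dots\}$ completes the proof. ∎

For a nonempty batch $e$ used in some call, let $Z_e\ge L$ be the largest value of $Z_x$ over the calls in which $e$ is the batch of $x$.

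**Lemma 5 (Few audits fail).** *Always $M\le\Lambda$, $J\le3LM+\Lambda$ and $M+J\le4L\Lambda$. On the event of Lemma 4,*
$$R\le M+J,\qquad\sum_e(Z_e-L)\le2(M+J)L,$$
*and $c(x)\le7\kappa Z_e/n_x+2\epsilon$ in every call in which $e$ is the batch of $x$.*

*Proof.* Lemma 1(a) gives $M=M(\epsilon)\le K\epsilon_*^2\le\Lambda$. A refresh to a size below $n_0$ occurs only at a dropped pair, and at most $\log_2(2n_0)\le3L$ times there. Every other refresh uses up at least $4n_0$ online transitions, so there are at most $KH/(4n_0)=\Lambda$ of them. This proves the first three bounds.

Write the drops, refreshes and raises of the run in order, as a word of length $m=M+J+R$. Suppose $l$ batches have $Z_e>L$. For each of them, insert one test naming a score equal to $Z_e$, at the position of a call where this value is attained. The resulting word is admissible and has length $m+l$. Lemma 4(a) gives
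$$\sum_e(Z_e-L)\le mL.\tag{10}$$

If batch $e$ receives $R_e\ge1$ raises, the last one follows a failed audit with $q_x=R_e$. By Lemma 3, $Z_e>3R_eL$. Thus every batch, raised or not, satisfies
$$Z_e-L\ge2R_eL.\tag{11}$$
Summing (11) and using (10) gives $2R\le m$. So $R\le M+J$ and $m\le2(M+J)$, and (10) gives the stated sum.

Finally, (11) implies $q_xL\le(R_e+1)L\le Z_e$. Hence $2\beta_x\le6\kappa Z_e/n_x$, which gives the bound on $c(x)$. ∎

**Lemma 6 (Optimism).** *On the event of Lemma 4, a call in which no pair fails the audit has $V_t\ge V_t^*$ for all $0\le t\le H$.*

*Proof.* The claim holds at $t=0$. Assume it at $t$. If $n_x=0$, then $Q_{t+1}(x)=H\ge r(x)+P_xV_t^*$. Otherwise,
$$\begin{aligned}Q_{t+1}(x)-r(x)&\ge T_x(V_t)+\beta_x+\epsilon&&\text{(the audit is passed)}\\&\ge T_x(V_t^*)+\beta_x+\epsilon&&\text{(Lemma 2)}\\&\ge p_xV_t^*-\frac{6HL}{\lambda n_x}+\beta_x+\epsilon&&\text{(Lemma 4(b) and (6))}\\&\ge P_xV_t^*&&\text{(definition of }\beta_x\text{ and (9))}.\end{aligned}$$
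So $\max_aQ_{t+1}(s,a)\ge V_{t+1}^*(s)$. Also $V_t+1\ge V_t^*+1\ge V_{t+1}^*$ by (2). Hence $V_{t+1}\ge V_{t+1}^*$. ∎

### B.3 The loss in one episode

The next lemma holds for every call and needs no good event. Its second step adapts the total-variance argument (Azar et al., 2017) to differences of value functions at nearby horizons.

**Lemma 7.** *Fix a call, with values $V_t$, costs $c$ and policy $\pi$. Let $(s_h,a_h)_{h\le H}$ be a fresh episode of $\pi$ in the target MDP, and let $X=\min\{H,\sum_hc(s_h,a_h)\}$. Then*
$$\rho V_H-V^\pi\le144\lambda DH+2\,\mathbb EX.$$

*Proof.* For $x=(s,\perp)$, set $r(x)=c(x)=0$ and let $P_x$ be the point mass at $s$. Then (7) also holds for these pairs.

*Step 1: a lower bound for every action.* We claim that for all $x=(s,a)$ with $a\in\mathcal A\cup\{\perp\}$, and all $0\le t<H$,
$$V_{t+1}(s)\ge r(x)+P_xV_t-c(x).\tag{12}$$
By (7), $\max_aQ_{t+1}(s,a)$ is at least the right side. It remains to check $V_t(s)+1$. For $t=0$, use $r(x)\le1$. For $t\ge1$, induction and (5) give
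$$V_t(s)+1\ge r(x)+P_x(V_{t-1}+1)-c(x)\ge r(x)+P_xV_t-c(x).$$

*Step 2: the total variance of the increments.* Index the episode by the counter. That is, let $y_H\sim\rho$, $x_t=(y_t,\pi_t(y_t))$ and $y_{t-1}\sim P_{x_t}$ for $t=H,\dots,1$. The pairs $x_t$ that are not waits form an initial segment of the real episode.

Let $I_t$ be the indicator of $\sum_{i=t}^Hc(x_i)\le H$. It is determined by $y_H,\dots,y_t$, and $\{t:I_t=1\}$ is empty or an interval ending at $H$. Put
$$\bar c=\mathbb E\sum_{t=1}^HI_t\,c(x_t),\qquad\bar{\mathcal E}=\mathbb E\sum_{t=1}^HI_t\,\mathcal E_{t-1}(P_{x_t}).$$
Both are finite. Since costs are nonnegative,
$$\bar c\le\mathbb EX\le H,\qquad H\,\mathbb P(I_1=0)\le\mathbb EX.\tag{13}$$
Since $V_t(y_t)\le Q_t(x_t)$, (7) gives
$$V_t(y_t)\le r(x_t)+P_{x_t}V_{t-1}+\tfrac{3\lambda}2\mathcal E_{t-1}(P_{x_t})+c(x_t).\tag{14}$$

For $0\le j\le D$, let $\lfloor t\rfloor_j=2^j\lfloor t/2^j\rfloor$ and $G_t^j=V_t-V_{\lfloor t\rfloor_j}$. By (5), $0\le G_t^j\le2^j$. With $v=\lfloor t-1\rfloor_j$, (5) and (12) give
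$$V_{\lfloor t\rfloor_j}(y_t)\ge V_v(y_t)\ge V_{v+1}(y_t)-1\ge r(x_t)+P_{x_t}V_v-c(x_t)-1.$$
Subtracting this from (14) yields
$$G_t^j(y_t)\le P_{x_t}G_{t-1}^j+d_t,\qquad d_t:=1+2c(x_t)+\tfrac{3\lambda}2\mathcal E_{t-1}(P_{x_t}).$$
Both $G_t^j(y_t)$ and $P_{x_t}G_{t-1}^j$ lie in $[0,2^j]$, so $G_t^j(y_t)^2-(P_{x_t}G_{t-1}^j)^2\le2^{j+1}d_t$. Therefore
$$\mathbb V_{P_{x_t}}(G_{t-1}^j)\le P_{x_t}\big[(G_{t-1}^j)^2\big]-G_t^j(y_t)^2+2^{j+1}d_t.$$
Multiply by $I_t$, sum over $t$ and take expectations. The squares telescope to at most $4^j$. Using $2^j\le2H$ and $\bar c\le H$, we get
$$2^{-j}\,\mathbb E\sum_tI_t\mathbb V_{P_{x_t}}(G_{t-1}^j)\le2^j+2\big(H+2\bar c+\tfrac{3\lambda}2\bar{\mathcal E}\big)\le8H+3\lambda\bar{\mathcal E}.\tag{15}$$

Now let $t<H$. If $u\in\mathcal U(t)$ has $B_u=2^j$, then $j<D$, $u=\lfloor t\rfloor_j$ and $u^-=\lfloor t\rfloor_{j+1}$. So $\Delta_u=G_t^{j+1}-G_t^j$. Since $G_t^0=0$ and $\mathbb V_p(f-g)\le2\mathbb V_p(f)+2\mathbb V_p(g)$,
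$$\mathcal E_t(p)\le6\sum_{j=1}^D2^{-j}\mathbb V_p(G_t^j).$$
Combining this with (15) gives $\bar{\mathcal E}\le48DH+18D\lambda\bar{\mathcal E}$. As $18D\lambda\le\frac12$, we conclude that $\bar{\mathcal E}\le96DH$.

*Step 3: the value.* By telescoping,
$$V_H(y_H)\le\sum_tI_t\big(V_t(y_t)-V_{t-1}(y_{t-1})\big)+H(1-I_1).$$
Take expectations and apply (14). Rewards are nonnegative, so $\mathbb E\sum_tI_t\,r(x_t)\le V^\pi$. Hence
$$\rho V_H\le V^\pi+\tfrac{3\lambda}2\bar{\mathcal E}+\bar c+H\,\mathbb P(I_1=0).$$
The lemma follows from (13) and $\bar{\mathcal E}\le96DH$. ∎

### B.4 Proof of Theorem 1

Let $c^k$ be the cost in the last call before episode $k$. It is determined by the history before that episode. Write $\mathbb E_k$ for expectation given this history, and let $X_k=\min\{H,\sum_hc^k(s_h^k,a_h^k)\}$. On the event of Lemma 4, Lemmas 6 and 7 give
$$\mathrm{Regret}(K)\le144\Gamma+2\sum_k\mathbb E_kX_k.\tag{16}$$

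*Case 1: $\Lambda<1$.* Lemma 5 gives $M=J=0$ and $Z_e=L$ for all $e$. So for every $x$ and $k$,
$$c^k(x)\le7\kappa L/n_0+2\epsilon\le282\,\epsilon D^{3/2}.$$
Hence $\sum_k\mathbb E_kX_k\le282\Gamma$.

*Case 2: $\Lambda\ge1$.* Call an episode *quiet* if no refresh follows it. The other episodes contribute at most $HJ$ to $\sum_kX_k$.

After a quiet episode, every buffer is below its threshold. Thus, over all quiet episodes, a pair is visited at most three times while $n_x=0$. Likewise, a nonempty batch $e$ of size $n_e$ serves $w_e<8n_e$ visits. By Lemma 5,
$$\sum_kX_k\le HJ+3HM+2\epsilon KH+7\kappa\sum_e\frac{w_e}{n_e}Z_e.$$
The offline batches have total $w_e/n_e$ at most $KH/n_0=4\Lambda$. The online batches have total at most $8J\le32L\Lambda$. So
$$\sum_e\frac{w_e}{n_e}Z_e\le L\sum_e\frac{w_e}{n_e}+8\sum_e(Z_e-L)\le33L^2\Lambda+64L^2\Lambda=97L^2\Lambda.$$
Also $HJ+3HM\le12HL\Lambda\le\kappa L^2\Lambda$ and $2\epsilon KH\le\Gamma$. Therefore
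$$\sum_kX_k\le680\kappa L^2\Lambda+\Gamma=6801\Gamma.$$

Since $e^{-w}\le1-w/2$ on $[0,1]$, we have $\mathbb E_ke^{-X_k/H}\le e^{-\mathbb E_kX_k/(2H)}$. Hence $\exp\big(\sum_k(\mathbb E_kX_k-2X_k)/(2H)\big)$ has mean at most one given the offline data. By Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_k\mathbb E_kX_k\le2\sum_kX_k+2H\log(2/\delta).$$
In this case $K\epsilon\ge\Lambda\ge1$, so $H\log(2/\delta)\le HL\le\Gamma$. Thus $\sum_k\mathbb E_kX_k\le13604\Gamma$.

Combining the two cases with (16), $\mathrm{Regret}(K)\le3\cdot10^4\,\Gamma$ with probability at least $1-\delta$. The theorem follows from $\epsilon_*\le\epsilon<2\epsilon_*$. ∎

## Appendix C. Proof for the Lower Bound

We use the self-loop construction of Wu et al. (2026), which builds on Xie et al. (2021), and shrink the signal in the source as Cheung and Lyu (2024) do. To handle an arbitrary profile, we place the instance on the poorly resolved pairs and weight each state by its number of such pairs.

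**Hard instances.** Let $\mathcal X=\{x:\epsilon_x\ge\epsilon_*\}$. By Lemma 1(a), $|\mathcal X|\ge K\epsilon_*^2>0$. Let $g$ and $b$ be two states with the fewest pairs in $\mathcal X$. The remaining states carry at least $|\mathcal X|/3$ of these pairs.

At each remaining state $s$, choose a default action $a_s$, with $(s,a_s)\notin\mathcal X$ if possible. Let $C_s=\{a\ne a_s:(s,a)\in\mathcal X\}$. Since $A\ge2$, this keeps at least half of the pairs of $\mathcal X$ at $s$. Thus
$$n:=\sum_s|C_s|\ge K\epsilon_*^2/6.$$
Set $\rho(s)=|C_s|/n$. The states $g$ and $b$ are absorbing in both MDPs, and the reward is $1$ at $g$ and $0$ elsewhere.

Every pair $(s,a)$ with $s\notin\{g,b\}$ has a transition law of the form
$$p_\mu(s)=1-\frac1H,\qquad p_\mu(g)=\frac{1/2+\mu}H,\qquad p_\mu(b)=\frac{1/2-\mu}H.$$
Let $\gamma=\epsilon_*/16$. An instance is indexed by $\omega=(\omega_s)$, where $\omega_s\in C_s\cup\{0\}$ and $0$ stands for no action. In the target, $\mu(s,a_s)=\gamma$, $\mu(s,\omega_s)=2\gamma$ if $\omega_s\ne0$, and $\mu=0$ at all other pairs.

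The source differs only at the pairs $x=(s,\omega_s)$, where its parameter is $\mu_x'=(2\gamma-H\nu_x/2)_+$. The $\ell_1$ distance there is $2(2\gamma-\mu_x')/H\le\nu_x$, so $\nu$ is valid. Since $x\in\mathcal X$, we have $2\gamma\le(H\nu_x+\sqrt{H/N_x})/8$ when $N_x\ge1$. In all cases, therefore,
$$N_x(\mu_x')^2\le H/64.\tag{17}$$

**Loss of a policy.** Let $w_h=(1-1/H)^{h-1}(H-h)/H$ and $W=\sum_{h=1}^Hw_h$. Since $(1-1/H)^{H-1}\ge1/e$, we have $W\ge(H-1)/(2e)\ge H/(4e)$. From the initial state $s$, a policy $\pi$ earns
$$\sum_hw_h\Big(\tfrac12+\mathbb E^\pi[\mu(s,a_h)\mid s_h=s]\Big).$$
The probability of staying at $s$ does not depend on the action or on $\omega$. So
$$\alpha_s(\pi)=\frac1W\sum_hw_h\,\mathbb P^\pi(a_h=a_s\mid s_h=s)\in[0,1]$$
depends only on $\pi$. The loss of $\pi$ from $s$ equals $\gamma W(1-\alpha_s(\pi))$ if $\omega_s=0$. It is at least $\gamma W\alpha_s(\pi)$ otherwise.

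**Change of measure.** Fix $s$ with $C_s\ne\emptyset$, and fix the other coordinates of $\omega$. Let $\mathbb P_a$ be the law of all data and of the algorithm's randomness when $\omega_s=a$. For $0\le\mu\le1/8$,
$$\mathrm{KL}(p_0\|p_\mu)=-\frac1{2H}\log(1-4\mu^2)\le\frac{3\mu^2}H.$$
The state $s$ is visited only in episodes that start there, so it receives at most $KH\rho(s)$ online visits in expectation. The chain rule for relative entropy and (17) give
$$\frac1{|C_s|}\sum_{a\in C_s}\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac3{64}+\frac{12\gamma^2}H\cdot\frac{KH}n\le\frac3{64}+\frac{18}{64}<\frac12.$$
By Pinsker's and Jensen's inequalities, the total variation distance between $\mathbb P_0$ and $\mathbb P_a$ is at most $\frac12$ on average over $a\in C_s$.

Draw the coordinates of $\omega$ independently. When $C_s\ne\emptyset$, let $\omega_s=0$ with probability $\frac12$, and otherwise let it be uniform on $C_s$. Given the other coordinates, the expected loss of $\hat\pi$ from $s$ is at least
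$$\frac{\gamma W}2\Big(1-\mathbb E_0\,\alpha_s(\hat\pi)+\frac1{|C_s|}\sum_{a\in C_s}\mathbb E_a\,\alpha_s(\hat\pi)\Big)\ge\frac{\gamma W}4\ge\frac{H\epsilon_*}{256e}\ge\frac{H\epsilon_*}{700}.$$
Averaging over the other coordinates and over $s\sim\rho$ shows that some instance has $\mathbb E[V^*-V^{\hat\pi}]\ge H\epsilon_*/700$.

For regret, apply this to the algorithm that outputs $\pi^k$ with $k$ uniform on $[K]$. Its expected loss is $\mathbb E[\mathrm{Regret}(K)]/K$. ∎
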